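# A Cubic Information Bound for Learning CLF–CBF Certificates of Scalar Systems with Uncertainty Dependent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a safe set depends on the unknown term of the dynamics, its control barrier function (CBF) condition involves the derivative of that term. We ask how much slack is needed to certify this condition jointly with a control Lyapunov function (CLF) condition. We consider scalar systems with unconstrained input and Gaussian measurement noise, where measurements are confined to an initial interval and to the region certified so far. For every twice continuously differentiable kernel, a learner with $n$ expected measurements and failure probability $\delta$ needs slack of order $\sqrt{\gamma^3\ln(1/\delta)/n}$ once $\gamma$ exceeds a constant. Here $\gamma$ is the information gain available beyond the initial interval. We attain this order for a class of stationary kernels when $\ln n\le\ln(1/\delta)=o(n)$. If, in addition, the spectrum decays rapidly and $\ln(1/\delta)/\ln n\to\infty$, we obtain the exact leading constant.

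## I. INTRODUCTION

A controller that learns while it operates must certify a region before collecting data there. Each new state is therefore certified from data on one side of it. This restriction matters most when the certificate involves a derivative of the unknown dynamics. Chekan and Langbort [1] showed that such a derivative appears when the safe set itself depends on the uncertainty. They built Gaussian process (GP) confidence intervals for the unknown term, its derivative and their product, and proposed to alternate between certifying a region and sampling in it. They gave no rate for this procedure. Our goal is to determine what any procedure of this kind can achieve.

Exploration under certificates that involve only function values has been studied for regions of attraction [2], [3] and for unknown constraints [4], [5]. The guarantees use the maximum information gain $\gamma_n$ of [6]. For example, [5, Thm. 1] reaches accuracy of order $\sqrt{\beta_n\gamma_n/n}$, with $\beta_n$ of order $\gamma_n+\ln(1/\delta)$. The closest general lower bound we know is that of Ma and Scarlett [7], who prove regret $\Omega(\sqrt{n\gamma_n/\ln n})$ for unconstrained kernel bandits. Derivative estimation has classical minimax rates [8], and GP estimators of derivatives are analyzed in [9]. Neither of these two works restricts sampling to a certified region.

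We show that, in the scalar setting of [1], the sample cost is governed by the **cube** of the information gain beyond the initial region. Theorem 1 is a finite-sample lower bound for every $C^2$ kernel and every adaptive learner. It holds on each instance whose norm is at most half the assumed bound. Theorem 2 matches it at high confidence for stationary kernels with a monotone, sufficiently decaying spectrum. Theorem 3 gives the exact constant when the decay is rapid.

For the squared exponential kernel and fixed $\delta$, the slack must be at least of order $(\ln n/\ln\ln n)^3/\sqrt n$. Since $\gamma_n=O(\ln^2n)$ for this kernel [6], no improvement of the intervals or of the exploration rule in [1] can give a guarantee of the form $\sqrt{\beta_n\gamma_n/n}$. Our bounds concern the two certificates used in [1]. They do not exclude proofs of invariance by other means.

The analysis treats the advancing boundary as a causal filter. The link between filtering error and information is due to Yovits and Jackson [10] and Duncan [11], and further error formulas for infinite observation windows appear in [12]. We also use a classical resolvent identity of Krein type [13], a localization device from the theory of Christoffel functions [14], the change of measure of [15], and linear estimators from optimal recovery [16].

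Section II formulates the problem. Section III relates derivative uncertainty to information gain. Section IV gives the lower bounds and the matching control design, and Section V concludes. The longer proofs are in the Appendix.

## II. PRELIMINARIES

As in [1], we study the scalar system and barrier
$$\dot x=f(x)+g(x)u+d(x),\qquad H(x)=h(x)+Md(x),$$
where only $d$ is unknown, $M\neq0$ and $u\in\mathbb R$. We work on one side of the origin. An initial interval $[0,a]$ is given, and the task is to certify $(a,b]$, where $0<a<b$.

**Assumption 1.** On $[a,b]$, the functions $f,g$ are Lipschitz, $g$ does not vanish, and $h$ is $C^1$ with $|h|\le\bar h$. The Lyapunov function $V$ is $C^2$, with $V>0$ and $V'>0$.

**Assumption 2.** The kernel $k$ is $C^2$ on $\mathbb R^2$, and $d$ lies in its reproducing kernel Hilbert space $\mathcal H_k$, with $\|d\|_k\le B$. A measurement at $x$ returns $d(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

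Every $\phi\in\mathcal H_k$ is then $C^1$, and $|\phi|,|\phi'|\le C\|\phi\|_k$ on compact sets [17]. In asymptotic statements, $h$, $d$ and $\delta$ may vary with $n$. All other data are fixed, and constants $C$ may depend on them.

### A. Joint CLF and CBF Conditions for Known Systems

Fix gains $K_V,K_H>0$. A policy $\pi$, with closed-loop field $F=f+g\pi+d$, is *certified at $x$* if
$$H\ge0,\qquad V'F+K_VV\le0,\qquad H'F+K_HH\ge0 \tag{1}$$
hold at $x$. Define
$$v=\frac{K_VV}{V'},\qquad \kappa=\frac{K_H}{v},\qquad w=V^{K_H/K_V},\qquad W=\frac{w(b)}{w(a)}.$$
Let $\mathcal L\phi=\phi'-\kappa\phi=w\,(\phi/w)'$. The *slack* is
$$\Delta(x)=-\mathcal LH(x)/|M|.$$

**Lemma 1.** If (1) holds at $x$, then $\Delta(x)\ge0$. Conversely, there is a constant $C_0$ with the following property. If $|\hat d-d|\le\theta$, $H\ge0$ and $\Delta\ge C_0\theta$ at $x$, then (1) holds there for
$$\pi=-(f+\hat d+v+\theta)/g. \tag{2}$$

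*Proof.* We have $v|M|\Delta=K_HH-vH'$, and the CLF condition says $F\le-v$. If $H'\le0$, the first claim follows from $H\ge0$. Otherwise $K_HH\ge-H'F\ge vH'$.

Under (2), $F\in[-v-2\theta,-v]$, so only the CBF condition with $H'>0$ needs checking. In that case $H'\le\kappa H\le C$, and $H'F+K_HH\ge v|M|\Delta-2C\theta$. ∎

### B. Certified Exploration of Partially Unknown Systems

**Definition 1.** After $t\ge0$ measurements, a *learner* announces $c_t\in[a,b]$ and a Lipschitz policy $\pi_t$. It then measures at some $x_{t+1}\in[0,c_t]$. Its choices may be adaptive and randomized. It is *$\delta$-sound*, for $0<\delta<1$, if for every $\|d\|_k\le B$, with probability at least $1-\delta$, each $\pi_t$ is certified on $(a,c_t]$. Its cost is $T=\inf\{t:c_t=b\}$.

No certificate is required on $[0,a]$, and travel between measurement points is not modelled. The definition covers the procedure of [1] with any exploration rule, provided its certificates are valid with probability $1-\delta$.

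**Problem 1.** Determine how small the slack can be if a $\delta$-sound learner is to achieve $\mathbb ET\le n$.

Every small constant slack occurs. Indeed, $d=0$ and $h(x)=w(x)\big(1+|M|\epsilon\int_x^bw^{-1}\big)$ give $\Delta\equiv\epsilon$ and $H\ge w(a)$. Throughout, we write
$$\Lambda=\ln(1/\delta).$$

## III. GAUSSIAN PROCESSES AT AN ADVANCING BOUNDARY

### A. Basic results

A *design* is a finite nonnegative measure $\xi$ of compact support. Its mass is denoted $|\xi|$. Put
$$Q_\xi(\phi)=\|\phi\|_k^2+\int\phi^2d\xi,\qquad I(\xi)=\tfrac12\ln\det\Big(\mathrm{Id}+\int k(\cdot,x)\otimes k(\cdot,x)\,d\xi\Big).$$
For $\xi=\sigma^{-2}\sum_i\delta_{x_i}$, where $\delta_x$ is a unit mass at $x$, the quantity $I(\xi)$ is the usual information gain. The posterior variance is $s^2=\sup\{\phi(x)^2:Q_\xi(\phi)\le1\}$. Adding mass $r$ at $x$ gives the standard updates
$$s^2\mapsto\frac{s^2}{1+rs^2},\qquad I\mapsto I+\tfrac12\ln(1+rs^2). \tag{3}$$

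We measure the information that cannot be collected in the initial interval by
$$\gamma(z)=\inf_{\zeta}\,\sup_{\nu}\,\big[I(\zeta+\nu)-I(\zeta)\big]. \tag{4}$$
Here $\zeta$ ranges over designs on $[0,a]$ with $|\zeta|\le2z$, and $\nu$ over designs on $[a,b]$ with $|\nu|\le z$. If the initial interval were the single point $a$, this would be within $O(\ln z)$ of the maximum information gain $\sup_\nu I(\nu)$.

### B. Derivative uncertainty and information gain

The first lemma holds for every kernel. Its idea is that measurements reduce the posterior standard deviation at the boundary, while the derivative uncertainty limits how fast that deviation can grow back.

**Lemma 2.** Let $\zeta$ and $\nu$ be designs on $[0,a]$ and $[a,b]$, and write $Q_x$ for the form of $\zeta+\nu|_{[a,x)}$. Suppose that, for a number $e_0$ and a continuous function $e$,
$$|\phi(a)|\le e_0\,Q_a(\phi)^{1/2},\qquad |\mathcal L\phi(x)|\le e(x)\,Q_x(\phi)^{1/2}$$
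for all $\phi\in\mathcal H_k$ and $x\in(a,b]$. Then
$$2\big[I(\zeta+\nu)-I(\zeta)\big]^3\le|\nu|\Big(We_0+\int_a^b\frac{w(b)}{w(x)}e(x)\,dx\Big)^2 .$$

*Proof.* First let $\nu=\sum_j\nu_j\delta_{x_j}$ be a finite sum, with $a=x_0\le x_1<x_2<\cdots$. Add the atoms to $\zeta$ in order. Let $s_j^-$ and $s_j^+$ be the posterior standard deviations at $x_j$ before and after atom $j$, and let $i_j$ be the increment of $I$. By (3),
$$\nu_j(s_j^--s_j^+)^2=(e^{2i_j}-1)(1-e^{-i_j})^2=8\sinh(i_j)\sinh^2(i_j/2)\ge2i_j^3. \tag{5}$$

Set $s_0^+=e_0$. The form $Q_x$ is constant for $x\in(x_{j-1},x_j]$. Integrating $(\phi/w)'=\mathcal L\phi/w$ for $\phi$ in its unit ball gives
$$\frac{s_j^-}{w(x_j)}\le\frac{s_{j-1}^+}{w(x_{j-1})}+\int_{x_{j-1}}^{x_j}\frac ew .$$
Summing over $j$ and using $w\le w(b)$, we obtain
$$\sum_j(s_j^--s_j^+)\le We_0+w(b)\int_a^b\frac ew .$$
By (5) and Hölder's inequality, $2(\sum_j i_j)^3\le|\nu|\big(\sum_j(s_j^--s_j^+)\big)^2$. This proves the claim for finite sums.

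For general $\nu$, move its mass leftward to a grid of mesh $\tau$ starting at $a$. Mass in $[a,x)$ stays in $[a,x)$, so the new forms satisfy $Q_x\le(1+C\tau|\nu|)Q_x^\tau$. The operators defining $I$ converge in trace norm. Let $\tau\to0$. ∎

For matching upper bounds we need more structure.

**Assumption 3.** The kernel is $k(x,y)=\frac1{2\pi}\int e^{i\omega(x-y)}S(\omega)\,d\omega$. The density $S$ is even, bounded, positive and nonincreasing on $[0,\infty)$, and
$$\limsup_{\omega\to\infty}S(2\omega)/S(\omega)<1/8 .$$
We say that $S$ *decays rapidly* if this ratio tends to zero.

Matérn kernels of smoothness greater than one satisfy Assumption 3. The squared exponential kernel and the rational quadratic kernels $(1+(x-y)^2)^{-r}$, $r>1/2$, satisfy it with rapid decay.

For $\ell,\rho>0$, define
$$E_{\ell,\rho}(\phi)=\rho^{-1}\|\phi\|_k^2+\int_{-\ell}^0\phi^2,$$
$$p(\ell,\rho)=\sup_{E_{\ell,\rho}(\phi)\le1}\phi(0)^2,\qquad q(\ell,\rho)=\sup_{E_{\ell,\rho}(\phi)\le1}\phi'(0)^2 .$$
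Thus $p/\rho$ and $q/\rho$ are the posterior variances of the value and the derivative at the end of an interval observed with density $\rho$. Differentiating the determinant gives Duncan's identity
$$\iota(\ell,\rho):=\partial_\ell I\big(\rho\,dx|_{[0,\ell]}\big)=\tfrac12p(\ell,\rho). \tag{6}$$
So $\iota$ is the information gained per unit of distance.

**Lemma 3.** Under Assumption 3, the following hold.

(a) The function $p$ is nonincreasing in $\ell$, and $\ell p$ is nondecreasing. For $A\ge1$, $p(\ell,\rho)\le p(\ell,A\rho)\le Ap(\ell,\rho)$. Also $p\ge\frac1{2\pi}\int\ln(1+\rho S)\,d\omega$.

(b) For large $\rho$ and all $\ell\in[a,b]$, $q\le Cp^3$.

(c) If $S$ decays rapidly, then as $\rho\to\infty$, uniformly in $\ell\in[a,b]$,
$$q\sim p^3/3,\qquad p(\ell,A\rho)\sim p(\ell,\rho)\quad\text{for each fixed }A>0 .$$

*Proof.* See the Appendix.

## IV. LIMITS OF CLF–CBF CERTIFICATION

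We first turn soundness into an inequality for a deterministic design.

**Lemma 4.** Let $\|d\|_k\le B/2$, and let a $\delta$-sound learner have $\mathbb ET\le n$ under $d$. Put $\mu=\mathbb E\sum_{t\le T}\delta_{x_t}$, so that $|\mu|\le n$. For all $x\in(a,b]$ and $\phi\in\mathcal H_k$, we have $\Delta(x)\ge0$ and
$$|\mathcal L\phi(x)|^2\le\Delta(x)^2\Big(\frac{4\|\phi\|_k^2}{B^2}+\frac1{2\sigma^2\Lambda}\int_{[0,x)}\phi^2d\mu\Big). \tag{7}$$

*Proof.* The learner finishes almost surely, so soundness and Lemma 1 give $\Delta\ge0$.

Suppose (7) fails. Rescale $\phi$ so that the parenthesis is less than one and $|\mathcal L\phi(x)|>\Delta(x)$. One of $d\pm\phi$ then has negative slack at $x$, and its norm is at most $B$.

Let $T_x=\inf\{t:c_t\ge x\}$. Under this alternative, $T_x<\infty$ has probability at most $\delta$. Under $d$, the probability $r_t$ of $\{T_x\le t\}$ tends to one. All measurements up to $T_x$ lie in $[0,x)$. The chain rule and data processing for relative entropy, applied to the record stopped at $\min(T_x,t)$, give
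$$\frac1{2\sigma^2}\int_{[0,x)}\phi^2d\mu\ge r_t\Lambda+r_t\ln r_t+(1-r_t)\ln(1-r_t).$$
The right side tends to $\Lambda$, which contradicts the scaling. ∎

**Theorem 1 (every kernel).** Let Assumptions 1 and 2 hold, and put $z=B^2n/(8\sigma^2\Lambda)$. If a $\delta$-sound learner has $\mathbb ET\le n$ on an instance with $\|d\|_k\le B/2$, then
$$W(b-a)\max_{[a,b]}\Delta\;\ge\;\frac{WH(a)-H(b)}{|M|}\;\ge\;\sigma\sqrt{\frac{2\Lambda}{n}}\,\Big(\gamma(z)^{3/2}-W\Big).$$

*Proof.* Since $(H/w)'=-|M|\Delta/w$, the middle quantity equals $D=w(b)\int_a^b\Delta/w$. This gives the first inequality.

Let $\xi=(z/n)\mu$, and let $\nu'$ be any design on $[a,b]$ with $|\nu'|\le z$. Put
$$\zeta=\xi|_{[0,a]}+z\delta_a,\qquad \nu=\xi|_{(a,b]}+\nu' .$$
Adding mass only increases the quadratic forms. By (7), Lemma 2 therefore applies with $e_0=z^{-1/2}$ and $e=2\Delta/B$. Both $\zeta$ and $\nu$ have mass at most $2z$, and $I(\zeta+\nu)\ge I(\zeta+\nu')$. Taking the supremum over $\nu'$ yields
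$$\gamma(z)^{3/2}\le W+2D\sqrt z/B=W+D\sqrt{n/(2\sigma^2\Lambda)} .\qquad∎$$

We now turn to control design, and set $\rho=n/\Lambda$ from here on. The learner sweeps from left to right and measures at the quantiles of a density $\chi$. At each point of a fine grid it estimates $d$ and $\mathcal Ld$, tests the next cell, and extends the policy (2). If a test fails, it restarts with more measurements. It needs no separate model of the product $dd'$, and hence does not need the assumption $d^2/2\in\mathcal H_k$ made in [1].

**Lemma 5.** Let Assumptions 1–3 hold, let $\ln n\le\Lambda=o(n)$, and fix $A>0$. For each $n$, suppose that a positive probability density $\chi$ on $[0,b]$ and numbers $q_*\ge1$, $p_*=o(q_*)$ satisfy
$$\phi(x)^2\le p_*E_x(\phi),\qquad\phi'(x)^2\le q_*E_x(\phi),\qquad E_x(\phi):=\frac{\|\phi\|_k^2}{A\rho}+\int_0^x\phi^2\chi,$$
for all $x\in[a,b]$ and $\phi\in\mathcal H_k$. Then, for large $n$, there is a $\delta$-sound learner with $\mathbb ET\le n$ whenever, on $[a,b]$,
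$$\min(\Delta,H)\ge(1+o(1))\sqrt{\frac{q_*}{\rho}}\Big(\sqrt2\,\sigma+\frac{2B}{\sqrt A}+C\sqrt{\frac{\ln n}{\Lambda}}\Big).$$

A uniform density already attains the order of Theorem 1.

**Theorem 2 (matching order).** Let Assumptions 1–3 hold, let $\ln n\le\Lambda=o(n)$, and let $z$ be as in Theorem 1. Then $\gamma(z)\to\infty$. For large $n$, there is a $\delta$-sound learner with $\mathbb ET\le n$ whenever
$$\min(\Delta,H)\ge C\sqrt{\gamma(z)^3\Lambda/n}\quad\text{on }[a,b].$$

For rapidly decaying spectra, the best constant is attained by making the sampling density on $[a,b]$ proportional to $\iota^3$.

**Theorem 3 (exact constant).** Let Assumptions 1–3 hold with $S$ decaying rapidly, and let $n\to\infty$ with $\Lambda=o(n)$. Define
$$\epsilon_n^2=\frac{16\,\sigma^2\Lambda}{3n}\int_a^b\iota(x,n/\Lambda)^3\,dx .$$

(i) If a $\delta$-sound learner has $\mathbb ET\le n$ on an instance with $\|d\|_k\le B/2$, then $\max_{[a,b]}\Delta\ge(1-o(1))\epsilon_n$.

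(ii) If also $\Lambda/\ln n\to\infty$, there is a $\delta$-sound learner with $\mathbb ET\le n$ whenever $\min(\Delta,H)\ge(1+o(1))\epsilon_n$ on $[a,b]$.

The threshold does not depend on $B$, and the kernel enters only through $\iota$. For the squared exponential kernel it is explicit.

**Corollary 1.** In Theorem 3, let $k(x,y)=e^{-(x-y)^2/2}$ and $m=\ln\rho/\ln\ln\rho$. Then
$$\epsilon_n\sim\sigma\,m^3\sqrt{\frac{\Lambda}{3n}\Big(\frac1{a^2}-\frac1{b^2}\Big)} .$$
If measurements were instead allowed anywhere in $[0,b+1]$ and $\Lambda\ge\ln n$, the condition $\min(\Delta,H)\ge Cm^{3/2}\sqrt{\Lambda/n}$ would suffice.

For this kernel, confining measurements to the certified region thus raises the required slack by a factor of order at least $m^{3/2}$. Lemma 5, Theorems 2 and 3, and Corollary 1 are proved in the Appendix.

## V. SUMMARY AND CONCLUSION

We determined how far the certify-and-explore scheme of [1] can be improved for scalar systems with unconstrained input and Gaussian measurements. For every $C^2$ kernel, its sample cost is bounded below in terms of the cube of the information gain beyond the initial interval. At high confidence, this order is attained under Assumption 3, and the leading constant is exact when the spectrum decays rapidly. Matching upper bounds at fixed $\delta$, higher state dimension and higher relative degree are not treated here.

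## REFERENCES

[1] J. A. Chekan and C. Langbort, "Safety-aware learning-based control of systems with uncertainty dependent constraints," arXiv:2210.01374, 2022.

[2] F. Berkenkamp, R. Moriconi, A. P. Schoellig, and A. Krause, "Safe learning of regions of attraction for uncertain, nonlinear systems with Gaussian processes," *IEEE CDC*, 2016.

[3] F. Berkenkamp, M. Turchetta, A. P. Schoellig, and A. Krause, "Safe model-based reinforcement learning with stability guarantees," *NeurIPS*, 2017.

[4] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," *ICML*, 2015.

[5] M. Prajapat, J. Köhler, M. Turchetta, A. Krause, and M. N. Zeilinger, "Safe guaranteed exploration for non-linear systems," arXiv:2402.06562, 2024.

[6] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *ICML*, 2010.

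[7] C. Ma and J. Scarlett, "A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits," arXiv:2610.11082, 2026.

[8] C. J. Stone, "Optimal rates of convergence for nonparametric estimators," *Ann. Statist.*, 1980.

[9] Z. Liu and M. Li, "Optimal plug-in Gaussian processes for modelling derivatives," arXiv:2210.11626, 2022.

[10] M. Yovits and J. Jackson, "Linear filter optimization with game theory considerations," *IRE Nat. Conv. Rec.*, 1955.

[11] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, 1970.

[12] J. Snyders, "Error expressions for optimal linear filtering of stationary processes," *IEEE Trans. Inf. Theory*, 1972.

[13] T. Kailath, L. Ljung, and M. Morf, "Generalized Krein–Levinson equations for efficient calculation of Fredholm resolvents of nondisplacement kernels," in *Topics in Functional Analysis*, 1978.

[14] A. Máté, P. Nevai, and V. Totik, "Szegő's extremum problem on the unit circle," *Ann. of Math.*, 1991.

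[15] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *JMLR*, 2016.

[16] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, 1994.

[17] D.-X. Zhou, "Derivative reproducing properties for kernel methods in learning theory," *J. Comput. Appl. Math.*, 2008.

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, 1975.

## APPENDIX

Under Assumption 3, $\|\phi\|_k^2=\frac1{2\pi}\int|\hat\phi|^2/S$. Monotonicity and the ratio condition give $\beta>3$ and $\omega_0$ such that
$$S(\omega)\le C(\Omega/\omega)^\beta S(\Omega)\qquad(\omega\ge\Omega\ge\omega_0). \tag{8}$$

### Proof of Lemma 3

Write $E(\cdot,\cdot)$ for the inner product of $E_{\ell,\rho}$. Let $R$, $\tilde R$ and $P$ represent the functionals $\phi(0)$, $\phi(-\ell)$ and $\phi'(0)$ in this inner product. Then $p=R(0)=E(R,R)$ and $q=E(P,P)$. By reflection, $\|\tilde R\|_k=\|R\|_k$. Put $\alpha=R(-\ell)$.

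The operator defining $E$ is continuously differentiable in $(\ell,\rho)$. Differentiating its inverse gives
$$\partial_\ell p=-\alpha^2,\qquad\partial_\rho p=\rho^{-2}\|R\|_k^2,\qquad\partial_\rho q=\rho^{-2}\|P\|_k^2. \tag{9}$$
Both $p$ and $q$ vanish as $\rho\to0$.

*Step 1: part (a).* Monotonicity in $\ell$ and the bounds in $A$ follow from the definition. For $\lambda\ge1$, monotonicity of $S$ gives
$$E_{\lambda\ell,\rho}\big(\phi(\cdot/\lambda)\big)\le\lambda E_{\ell,\rho}(\phi).$$
Hence $\ell p$ is nondecreasing, and (9) yields
$$\alpha^2=-\partial_\ell p\le p/\ell. \tag{10}$$

Let $\tau_j$ be the eigenvalues of $k$ on $L^2[0,L]$, in decreasing order, with orthonormal eigenbasis $\varphi_j$. We have $\tau_j=\frac1{2\pi}\int S|\hat\varphi_j|^2$ and $\sum_j|\hat\varphi_j|^2=L$. By (6) and Jensen's inequality,
$$\int_0^Lp\,d\ell=\sum_j\ln(1+\rho\tau_j)\ge\frac L{2\pi}\int\ln(1+\rho S). \tag{11}$$
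Divide by $L$ and let $L\to\infty$. Since $p$ is nonincreasing, (a) follows.

In particular, $p\ge(\Omega/\pi)\ln(1+\rho S(\Omega))$ for every $\Omega$. Therefore, uniformly in $\ell$,
$$p/\ln\rho\to\infty,\qquad\rho S(\eta p)\le e^{\pi/\eta}\quad(\eta>0). \tag{12}$$
If $S$ decays rapidly, applying (12) with $\eta/2$ shows that
$$\rho S(\eta p)\to0\quad\text{for each fixed }\eta>0. \tag{13}$$

*Step 2: an identity for $P$.* Let $R_0=R\,1_{[-\ell,0]}$. Taking $\phi=k(\cdot,y)$ in $E(R,\phi)=\phi(0)$ gives
$$\hat R=\rho S\,(1-\hat R_0). \tag{14}$$
As $\hat R_0$ is bounded and $\int\omega^2S<\infty$, we have $R'\in\mathcal H_k$.

Differentiation is skew-symmetric in $\mathcal H_k$. So, on the dense set of $\phi$ with $\phi'\in\mathcal H_k$,
$$E(R',\phi)+E(R,\phi')=p\,\phi(0)-\alpha\,\phi(-\ell).$$
Since $E(R,\phi')=\phi'(0)$, this says
$$P=pR-\alpha\tilde R-R' .$$

Regard each term as a function of the density $r\in(0,\rho)$, and take norms in $L^2(r^{-2}dr;\mathcal H_k)$. By (9), the squared norms of $P$ and $pR$ are $q$ and $p^3/3$. By (9) and (10), the squared norm of $\alpha\tilde R$ is at most $p^2/(2\ell)$. The triangle inequality gives
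$$\Big|\sqrt q-\sqrt{p^3/3}\Big|\le\frac p{\sqrt{2\ell}}+\sqrt J,\qquad J=\int_0^\rho r^{-2}\|R'\|_k^2\,dr. \tag{15}$$

*Step 3: bounding $J$.* Split the frequency integral at $\Omega\ge\omega_0$. Using (9), (14) and $\frac1{2\pi}\int|\hat R_0|^2\le p$, we get
$$r^{-2}\|R'\|_k^2\le\Omega^2\partial_rp+\frac2\pi\int_\Omega^\infty\omega^2S+2p\sup_{\omega\ge\Omega}\omega^2S .$$
Integrating in $r$ and applying (8),
$$J\le\Omega^2p+C\rho S(\Omega)\,\Omega^2(\Omega+p).$$
With $\Omega=p$, (12) gives $J\le Cp^3$, and (15) proves (b). Under rapid decay, take $\Omega=\eta p$. Then (13) gives $J\le(\eta^2+o(1))p^3$. Since $\eta$ is arbitrary, $q\sim p^3/3$.

*Step 4: slow variation.* It suffices to treat $A>1$. By the equality in (11) with $L=b$, for every integer $j_0\ge1$,
$$\int_0^b\big[p(\ell,A\rho)-p(\ell,\rho)\big]d\ell\le A\Big(j_0+\rho\sum_{j>j_0}\tau_j\Big). \tag{16}$$
By the variational principle for eigenvalues, the tail sum is at most $\frac1{2\pi}\int S(\omega)D_\omega^2\,d\omega$. Here $D_\omega$ is the $L^2[0,b]$ distance from $e^{i\omega t}$ to the polynomials of degree less than $j_0$.

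Take $\Omega=\eta p(b,\rho)$ and $j_0=\lceil e^2b\Omega+\ln\rho\rceil$. For $|\omega|\le\Omega$, Taylor's theorem gives
$$D_\omega\le\sqrt b\,(b\Omega)^{j_0}/j_0!\le\sqrt b/\rho .$$
For other $\omega$, use $D_\omega\le\sqrt b$. By (8),
$$\rho\sum_{j>j_0}\tau_j\le C/\rho+C\Omega\rho S(\Omega).$$
By (12) and (13), and since $\eta$ is arbitrary, the left side of (16) is $o(p(b,\rho))$.

Divided by $p(b,\rho)$, the integrand in (16) is nonnegative and uniformly Lipschitz on $[a,b]$, by (a) and (10). It therefore tends to zero uniformly there. ∎

### Proof of Lemma 5

*Grid.* By (8), for some $\beta'>0$,
$$|d'(x)-d'(y)|^2\le\frac{B^2}{2\pi}\int\omega^2|e^{i\omega(x-y)}-1|^2S\le C|x-y|^{\beta'} .$$
So there is a grid $a=t_0<\dots<t_G=b$, with $n\le G\le n^C$, such that $d$ and $\mathcal Ld$ oscillate by at most $1/n$ on each cell whenever $\|d\|_k\le B$.

*Estimators.* Let $n_1=n-6$. Run $j\ge1$ uses $N=jn_1$ fresh measurements $y_l$. Their locations $x_l$ are the left endpoints of the $N$ consecutive intervals of $\chi$-mass $1/N$. These locations are deterministic, so we may regard all measurements as drawn in advance.

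The squared lengths of the intervals sum to at most $b^2$. Hence
$$\Big(\int_0^x\phi^2\chi\Big)^{1/2}\le\Big(\frac1N\sum_{x_l\le x}\phi(x_l)^2\Big)^{1/2}+\frac{C\|\phi\|_k}{\sqrt N}.$$
Let $\tilde E_x$ be $E_x$ with the integral replaced by this sum. Since $\rho/n_1\to0$, we have $E_x\le(1+o(1))\tilde E_x$, uniformly in $x$ and $j$.

With respect to $\tilde E_{t_i}$, the functional $\mathcal L\phi(t_i)$ therefore has a representer $r_i$ of norm at most $s=(1+o(1))\sqrt{q_*}$. Estimate $\mathcal Ld(t_i)$ by
$$\frac1N\sum_{x_l\le t_i}r_i(x_l)\,y_l .$$
The bias is $|\langle r_i,d\rangle_k|/(A\rho)\le Bs/\sqrt{A\rho}$. The noise is Gaussian with variance at most $\sigma^2s^2/N$. Estimate $d(t_i)$ in the same way. The same bounds then hold with some $s_0=o(s)$ in place of $s$.

*Tests.* Put
$$e_1=\frac{Bs}{\sqrt{A\rho}}+\frac1n,\qquad e_2=\sigma s\sqrt{\frac{2(\Lambda+\ln8G)}{n_1}},\qquad\theta=\frac{s_0}s(e_1+e_2)+\frac1n .$$
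Note that $\theta=o(e_1+e_2)$.

Having reached $t_i$, the run takes its remaining measurements in $[0,t_i]$. It forms $\hat\Delta$ and $\hat H$ on $[t_i,t_{i+1}]$ by replacing $\mathcal Ld$ and $d$ with their estimates at $t_i$. It then tests whether
$$\hat\Delta\ge e_1+e_2+C_0\theta\quad\text{and}\quad\hat H\ge|M|\theta\quad\text{on }[t_i,t_{i+1}] .$$
If so, it announces $t_{i+1}$ and the policy (2). Here $\hat d$ interpolates the value estimates linearly and is constant after $t_i$. If not, the next run starts from $a$.

*Soundness.* Call a noise term large if its magnitude exceeds $e_2$ for $\mathcal Ld$, or $e_2s_0/s$ for $d$. The probability that any noise term in any run is large is at most
$$\sum_{j\ge1}4G\,\big(\delta/(8G)\big)^j\le\delta .$$
When none is large, every accepted cell has $\Delta\ge C_0\theta$, $H\ge0$ and $|\hat d-d|\le\theta$. Lemma 1 then gives (1).

*Cost.* Let $e_3=2\sigma s\sqrt{\ln G/n_1}$. The hypothesis on $\min(\Delta,H)$, with a suitable $o(1)$ term, ensures
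$$\Delta\ge2e_1+e_2+e_3+C_0\theta,\qquad H\ge2|M|\theta .$$
A run then succeeds unless one of its noise terms is large or one of its $\mathcal Ld$ noise terms exceeds $e_3$ in magnitude. This has probability at most $\delta+2/G\le3/n$. The runs are independent, so
$$\mathbb ET\le n_1\sum_{j\ge1}j(3/n)^{j-1}=\frac{n-6}{(1-3/n)^2}\le n .\qquad∎$$

### Proof of Theorem 2

Apply Lemma 5 with $\chi=1/b$ and $A=1$. By Lemma 3, we may take $p_*=b\,p(a,\rho/b)\to\infty$ and $q_*=Cp_*^3$. It remains to show $p_*\le C\gamma(z)$.

Let $\zeta$ be admissible in (4), and let $\nu$ be uniform on $[a,b]$ with mass $z$. Define $Q_x$ as in Lemma 2. Differentiating the determinant as in (6),
$$I(\zeta+\nu)-I(\zeta)=\frac z{2(b-a)}\int_a^b\sup_{\phi\ne0}\frac{\phi(x)^2}{Q_x(\phi)}\,dx .$$
Put $\rho'=3z/(b-a)$. Let $R$ be the representer of $\phi(0)$ for $E_{b,\rho'}$, and use $\phi=R(\cdot-x)$ in the supremum. By Fubini's theorem, the average of $Q_x(R(\cdot-x))$ over $x\in[a,b]$ is at most
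$$\|R\|_k^2+\rho'\int_{-b}^0R^2=\rho'\,p(b,\rho').$$
Since $R(0)=p(b,\rho')$, Jensen's inequality gives
$$\gamma(z)\ge(b-a)\,p(b,\rho')/6 .$$
The ratio $\rho'/\rho$ is constant, so Lemma 3(a) gives $p_*\le Cp(b,\rho')$. ∎

### Proof of Theorem 3

By (6), $\epsilon_n^2=\frac{2\sigma^2}{3\rho}\int_a^bp(x,\rho)^3dx$.

*Localization.* For $\lambda>1$ and $c>0$, put
$$\psi(t)=\frac{\sin ct}{ct},\qquad\phi^\sharp(t)=\psi(t)\,\phi(t/\lambda).$$
Then $\phi^\sharp(0)=\phi(0)$ and $(\phi^\sharp)'(0)=\phi'(0)/\lambda$. We claim that
$$\|\phi^\sharp\|_k\le C_1\|\phi\|_k,\qquad C_1=C_1(\lambda,c). \tag{17}$$
Indeed, $\psi$ is an average of $e^{i\omega_1t}$ over $|\omega_1|\le c$. The squared norm of $e^{i\omega_1t}\phi(t/\lambda)$ is
$$\frac\lambda{2\pi}\int\frac{|\hat\phi(\omega)|^2}{S(\omega/\lambda+\omega_1)}\,d\omega .$$
The ratio $S(\omega)/S(\omega/\lambda+\omega_1)$ is at most one for $|\omega|\ge c\lambda/(\lambda-1)$, and it is bounded elsewhere. This proves (17).

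*Part (i).* Fix an integer $N$ with $\eta=(b-a)/N<\min(1,a)$. Put $\lambda=1+\eta$, and choose $c$ with $N/(c\eta^2)^2\le\eta$. For $1\le i\le N$, let
$$\ell_i=a+i\eta,\qquad U_i=[\ell_i-\eta+\eta^2,\ \ell_i].$$
Fix $\vartheta>0$, and let $\phi_i$ attain $q(\ell_i,\vartheta\rho)$. Then
$$\|\phi_i\|_k^2\le\vartheta\rho,\qquad\int_{-\ell_i}^0\phi_i^2\le1,\qquad\phi_i(0)^2\le p(\ell_i,\vartheta\rho).$$

For $x\in U_i$, apply (7) to $\phi_i^\sharp(\cdot-x)$. By Lemma 3(c), the left side is $(1+o(1))\,p(\ell_i,\rho)^3/(3\lambda^2)$.

We now integrate over $x$. For each $y\in[0,b]$,
$$\sum_i\int_{x\in U_i,\ x>y}\phi_i^\sharp(y-x)^2\,dx\le\lambda\Big(1+\frac N{(c\eta^2)^2}\Big)\le\lambda^2 .$$
To see this, note that each integral is at most $\lambda$ times the supremum of $\psi(y-x)^2$ over its range. At most one $U_i$ meets $(y,y+\eta^2)$, and on the others $|\psi(y-x)|\le1/(c\eta^2)$.

Using (17) and $|\mu|\le n$, we obtain
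$$(1-o(1))\frac{1-\eta}{3\lambda^2}\sum_i\eta\,p(\ell_i,\rho)^3\le(\max\Delta)^2\,\rho\,\Big(\frac{4bC_1^2\vartheta}{B^2}+\frac{\lambda^2}{2\sigma^2}\Big).$$
Since $\ell p$ is nondecreasing, the sum is at least $(1-\eta/a)^3\int_a^bp^3$. Let $n\to\infty$, then $\vartheta\to0$, then $\eta\to0$.

*Part (ii).* Fix $A>0$ and $0<\eta<a$, and put $\lambda=1+\eta$. Define
$$\chi_0(y)=\frac{p(\max(y,a),\rho)^3}{\int_a^bp(x,\rho)^3dx}\ \text{ on }[a-\eta,b],\qquad\chi_0=\eta\ \text{ on }[0,a-\eta).$$
By Lemma 3(a), on $[a-\eta,b]$ this function is nonincreasing and lies between positive constants $\underline\chi$ and $\bar\chi$ that depend only on $a,b$. Its total mass $Z$ satisfies $1\le Z\le1+C\eta$. Let $\chi=\chi_0/Z$.

Choose $c$ with $(c\eta)^{-2}\le\eta/\bar\chi$. Then
$$\chi_0(x)\,\psi(\lambda(y-x))^2\le\chi_0(y)\qquad(x\in[a,b],\ 0\le y\le x).$$
For $y\ge a-\eta$ this follows from monotonicity, and for $y<a-\eta$ from the choice of $c$.

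Put $A'=AC_1^2\bar\chi$, and apply the definition of $q(x,A'\rho)$ to $(\phi(x+\cdot))^\sharp$. With (17) and the last display, this gives
$$\phi'(x)^2\le\lambda^3Z\,\frac{q(x,A'\rho)}{\chi_0(x)}\Big(\frac{\|\phi\|_k^2}{A\rho}+\int_0^x\phi^2\chi\Big).$$
The same bound holds for $\phi(x)^2$, with $p$ in place of $q$. By Lemma 3(c), Lemma 5 applies with
$$q_*=(1+o(1))\frac{\lambda^3Z}3\int_a^bp^3,\qquad p_*=o(q_*).$$
Since $\ln n/\Lambda\to0$, the slack it requires is
$$(1+o(1))\sqrt{\lambda^3Z}\,\Big(1+\frac{\sqrt2B}{\sigma\sqrt A}\Big)\epsilon_n .$$
Letting $\eta\to0$ and $A\to\infty$ sufficiently slowly completes the proof. ∎

### Proof of Corollary 1

Expansion in Legendre polynomials gives two facts about polynomials $\Pi$ of degree less than $j$ with $\int_{-\ell}^0\Pi^2=1$, where $\ell\in[a,b]$. The maximum of $\Pi(0)^2$ is $j^2/\ell$, and all coefficients are at most $C^j$ in magnitude.

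Let $j=\lfloor(1-\eta)m\rfloor$, and take $\phi(t)=\Pi(t)e^{-t^2/2}$ with $\Pi$ extremal. The functions $t^ie^{-t^2/2}/\sqrt{i!}$ are orthonormal in $\mathcal H_k$, so $\|\phi\|_k^2\le C^jj!=o(\rho)$. Hence $p\ge(1-o(1))j^2/\ell$.

Conversely, let $j=\lceil(1+\eta)m\rceil$ and $E_{\ell,\rho}(\phi)\le1$. Then $|\phi^{(j)}|^2\le\rho\,(2j-1)!!\le\rho\,2^jj!$. The Taylor polynomial of $\phi$ at $0$, of degree less than $j$, therefore has error at most $b^j\sqrt{\rho2^j/j!}=o(1)$ on $[-\ell,0]$. It agrees with $\phi$ at $0$, so $p\le(1+o(1))j^2/\ell$.

Thus $p\sim m^2/\ell$ uniformly on $[a,b]$. Integrating $p^3$ gives the formula for $\epsilon_n$.

For the last claim, suppose $\rho^{-1}\|\phi\|_k^2+\frac1{b+1}\int_0^{b+1}\phi^2\le1$, and let $x\in[a,b]$. By the same remainder bound, the Taylor polynomial at $x$ of degree less than $\lceil2m\rceil$ has bounded norm in $L^2[0,b+1]$. On compact subsets of the interior, the orthonormal Legendre polynomial of degree $i$ is $O(1)$ and its derivative is $O(i)$ [18, Thm. 7.32.2]. Hence $\phi(x)^2\le Cm$ and $\phi'(x)^2\le Cm^3$. The proof of Lemma 5 now applies with $\chi$ uniform on $[0,b+1]$, $A=1$ and $q_*=Cm^3$, with each run taking all its measurements first. ∎
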